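# Stochastic Adaptive Learning beyond Strict Dominance: The Heterogeneity Needed for Backward Induction Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logit learners who observe foregone payoffs and whose decreasing weights and diverging precision parameters follow a deterministic, game-independent schedule. Funai (2026) shows that such players solve every game that is solvable by iterated strict dominance in pure strategies. We ask how far this extends to weak dominance. We construct a schedule under which, in every finite game, almost surely every limit point of a player's choice probabilities is properly rationalisable. In particular, the players learn the backward induction strategies in the normal form of every generic perfect-information game. We then prove that any schedule with the latter property is extremely heterogeneous: for every ordered pair of players, the ratio of their weights is unbounded, and so is the ratio of one player's log-precision to the other's precision. Neither growth condition can be strengthened. If the players share a non-decreasing precision and their weights have a bounded ratio, then even the backward induction outcome is missed with positive probability in a four-move common-interest game. Finally, in a game solvable by iterated admissibility, no deterministic schedule gives almost sure convergence to the solution.

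**Keywords:** stochastic fictitious play; heterogeneous learning; weak dominance; proper rationalisability; backward induction

**JEL classification:** C72; D83

## 1 Introduction

A cautious rational player avoids a weakly dominated strategy because her opponents might make a mistake. If she also regards costly mistakes as much less likely than cheap ones, and this is commonly believed, her strategy is properly rationalisable (Schuhmacher, 1999; Asheim, 2002). This reasoning uses only the normal form, yet it yields backward induction.

Logit learners seem well placed to reach the same conclusion by experience, since they make every mistake and make costly ones less often. For strict dominance, experience does replace reasoning. Funai (2026, Proposition 4) proves almost sure convergence to the surviving profile when the weights on new information satisfy the usual stochastic approximation conditions and the precision parameters diverge. That result lets each player have her own weights and precision, and it holds however these compare across players.

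Under weak dominance the comparison matters. A player with precision $\sigma_1$ makes a mistake of unit cost with frequency about $e^{-\sigma_1}$. Her opponent reacts to so rare an event only if his precision far exceeds $e^{\sigma_1}$. But then his own mistakes are too rare for her to react to. Each player seems to need to be exponentially more precise than the other.

In this paper, we show that the players can overcome this difficulty by taking turns. Under a *rotating schedule*, one player at a time learns quickly and raises her precision. In every finite game, only properly rationalisable strategies then survive. We also prove a lower bound. Under any deterministic schedule that yields the backward induction strategies in all generic perfect-information games, each player must infinitely often be arbitrarily faster than each other player, and infinitely often be super-exponentially more precise. Both growth conditions are sharp.

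We next consider the weaker goal of learning the backward induction outcome. If the players share a non-decreasing precision, rotating weights achieve this goal, while weights with a bounded ratio do not. Lastly, we show that no deterministic schedule extends the convergence result to all games solvable by iterated admissibility.

Section 2 sets out the model, and Section 3 states the construction and the lower bound. Section 4 treats a common precision parameter, and Section 5 treats iterated admissibility. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Model

### 2.1 Base game

A finite game has players $i\in\{1,\dots,I\}$, where $I\ge2$ is fixed, strategy sets $S_i$ and payoff functions $\pi_i$. For $\mu\in\mathbb R^{S_{-i}}$, write $\pi_i(s,\mu)=\sum_{s_{-i}}\pi_i(s,s_{-i})\mu(s_{-i})$. We identify a mixed profile $x_{-i}$ with the product distribution it induces. In examples with two players, any further players have a single strategy.

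A finite perfect-information game without chance moves is *generic* if backward induction selects a unique action at every decision node. We use its reduced normal form: a strategy prescribes an action at each of the player's nodes that her own earlier actions do not preclude. For a node $h$ of player $i$ and a completely mixed $x_i$, let $p_h(x_i)$ be the probability that her strategy prescribes the backward induction action at $h$, conditional on not precluding $h$.

### 2.2 Proper rationalisability and weak dominance

A completely mixed $x_i$ is an *$\varepsilon$-proper response* to a belief $\mu$ if
$$\pi_i(s,\mu)<\pi_i(s',\mu)\quad\Longrightarrow\quad x_{i,s}\le\varepsilon x_{i,s'}.$$
A family $(X_i)$ of non-empty sets of completely mixed strategies is *$\varepsilon$-proper* if each $x_i\in X_i$ is an $\varepsilon$-proper response to some convex combination of product distributions $y_{-i}\in\prod_{j\ne i}X_j$. Let $(R_i^\varepsilon)$ be the union of all such families.

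A mixed strategy is *properly rationalisable* if it is a limit of elements of $R_i^\varepsilon$ as $\varepsilon\to0$. This is Schuhmacher's (1999) non-equilibrium version of Myerson's (1978) proper equilibrium. With three or more players, our formulation allows beliefs to correlate the opponents' mixed strategies.

The *Dekel–Fudenberg procedure* removes all weakly dominated strategies once and then iterates strict dominance (Dekel and Fudenberg, 1990). *Iterated admissibility* removes all weakly dominated strategies of all players in every round.

The next lemma records known implications of properness (see van Damme, 1984; Schuhmacher, 1999; Asheim, 2002). We prove it for our formulation.

**Lemma 1.** *Fix a game. For all sufficiently small $\varepsilon$ and all $x_i\in R_i^\varepsilon$:*

*(i) $x_{i,s}\le\varepsilon$ for each $s$ removed by the Dekel–Fudenberg procedure;*

*(ii) in a generic perfect-information game, $p_h(x_i)\ge1-|S_i|\varepsilon$ at each node $h$ of player $i$.*

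*Proof.* See Appendix A. □

### 2.3 Stochastic adaptive learning

A *schedule* consists of deterministic weights $\lambda_{n,i}\in(0,1]$ and precision parameters $\sigma_{n,i}>0$, for $n=0,1,\dots$, such that for each $i$,
$$\sum_n\lambda_{n,i}=\infty,\qquad\sum_n\lambda_{n,i}^2<\infty,\qquad\sigma_{n,i}\to\infty .$$
The players start from a given assessment profile $Q_0$. In period $n$, they choose independently with probabilities
$$x_{n,i,s}=\frac{\exp(\sigma_{n,i}Q_{n,i,s})}{\sum_{s'\in S_i}\exp(\sigma_{n,i}Q_{n,i,s'})}.\tag{1}$$
Let $\pi_{n,i,s}$ be the payoff of $s$ against the opponents' realised strategies. Every assessment is updated by
$$Q_{n+1,i,s}=Q_{n,i,s}+\lambda_{n,i}(\pi_{n,i,s}-Q_{n,i,s}).\tag{2}$$
This is the model of Funai (2026, Section 5) with deterministic parameters.

In a generic perfect-information game, the players *learn the backward induction strategies* if $p_h(x_{n,i})\to1$ for every $i$ and every node $h$ of $i$. They *learn the backward induction outcome* if its probability under $x_n$ tends to one.

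## 3 The main result

Choose integers $\beta_0\ge2$ and $\beta_{t+1}\ge\beta_t^2$ such that $(\ln\beta_{t+1})/\beta_t\to\infty$. Put $M_t=\beta_{t+I+1}$ and $L_{-1}=1$, and choose integers $L_t\ge M_t^6L_{t-1}$. Divide time into consecutive phases $t=0,1,\dots$ of $L_t$ periods each. Player $i$ is *active* in phase $t$ if $i\equiv t\pmod I$, and *passive* otherwise. A *rotating schedule* sets, in phase $t$,
$$(\lambda_{n,i},\sigma_{n,i})=\begin{cases}(M_t/L_t,\ \beta_{t+1})&\text{if $i$ is active,}\\ (1/(M_tL_t),\ \beta_t)&\text{if $i$ is passive.}\end{cases}\tag{3}$$
Over phase $t$, a player's weights sum to $M_t$ if she is active and to $1/M_t$ if she is passive. Their squares sum to at most $M_t^{-4}$. Hence (3) is a schedule. Each player's weights are non-increasing and her precision is non-decreasing.

**Proposition 1.** *Under a rotating schedule, in every finite game and from every $Q_0$, the following holds almost surely: for each $\varepsilon>0$ and each $i$, we have $x_{n,i}\in R_i^\varepsilon$ for all large $n$. Consequently, almost surely:*

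*(i) every limit point of $x_{n,i}$ is properly rationalisable;*

*(ii) the probability of each strategy removed by the Dekel–Fudenberg procedure tends to zero;*

*(iii) in a generic perfect-information game, the players learn the backward induction strategies.*

*Proof.* See Appendix B. □

The intuition is as follows. The active player measures her opponents' mistake frequencies with small relative error, and she is precise enough to respond to them. The opponents later become more precise and their mistakes become much rarer. By then she has almost stopped updating, so she keeps responding to the mistakes she saw earlier.

The next result shows that the overtaking in (3) cannot be avoided.

**Proposition 2.** *Suppose that a schedule has one of the following properties.*

*(a) In each generic perfect-information game with three decision nodes, there is some $Q_0$ from which the players almost surely learn the backward induction strategies.*

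*(b) All weights are below one, and in each $2\times2$ game, from every $Q_0$, the probabilities of weakly dominated strategies almost surely tend to zero.*

*Then, for every ordered pair of distinct players $i,j$,*
$$\limsup_{n\to\infty}\frac{\lambda_{n,j}}{\lambda_{n,i}}=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\ln\sigma_{n,j}}{\sigma_{n,i}}=\infty.\tag{4}$$

*Proof.* See Appendix C. □

The proof rests on two conflicting requirements. A player must keep seeing enough mistakes to overturn misleading early evidence. Her precision must also be large relative to the reciprocal of the mistake frequency that she remembers.

Condition (4) rules out common weights, whatever the precision parameters, and common precision parameters, whatever the weights. It also rules out any fixed ranking of the players by speed or by precision. As growth conditions, both parts of (4) are sharp.

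**Corollary 1.** *Let $\psi(n)\to\infty$, and let $\varphi$ satisfy $(\ln\varphi(\sigma))/\sigma\to\infty$ as $\sigma\to\infty$. Some rotating schedule satisfies $\lambda_{n,j}\le\psi(n)\lambda_{n,i}$ and $\sigma_{n,j}\le\varphi(\sigma_{n,i})$ for all $i,j$ and all large $n$.*

*Proof.* Take $\beta_0$ large and $\beta_{t+1}=\lfloor\varphi(\beta_t)\rfloor$. Weight ratios in phase $t$ are at most $M_t^2$. For each $t\ge1$, take $L_{t-1}$ so large that $\psi(n)\ge M_t^2$ for all $n\ge L_{t-1}$. □

## 4 Convergence with a common precision parameter

The failures behind Proposition 2 occur off the path of play. We now show that a lack of heterogeneity can also change the outcome.

Players 1, 2, 1, 2 move in turn, and each mover either stops or continues. Stopping at the four nodes gives both players $0$, $-9$, $-10$ and $-100$, respectively. If nobody stops, both receive $1$. In Figure 1, $A$ and $a$ stop at the player's first node, $B$ and $b$ stop at the second, and $C$ and $c$ never stop.

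Figure 1: The common payoff

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $A$ | $0$ | $0$ | $0$ |
| $B$ | $-9$ | $-10$ | $-10$ |
| $C$ | $-9$ | $-100$ | $1$ |

The backward induction profile $(C,c)$ is a strict equilibrium, is best for both players, and is the unique survivor of iterated admissibility.

**Proposition 3.** *Suppose that a schedule has $\sigma_{n,1}=\sigma_{n,2}$ non-decreasing and $\sup_n\lambda_{n,2}/\lambda_{n,1}<\infty$. In the game of Figure 1, from every $Q_0$, we have $x_{n,1,A}\to1$ with positive probability.*

*Proof.* See Appendix D. □

Intuitively, once player 1 stops at the outset, player 2 is nearly indifferent and randomises. Player 1's rare deviations then go to $B$ rather than $C$, which confirms to player 2 that he should stop. The proof shows that neither sampling noise nor jumps in precision are sure to break this pattern.

The roles in Figure 1 can be given to any ordered pair of players. Thus, with a common non-decreasing precision, the first condition in (4) is necessary even for learning the outcome in all generic perfect-information games. On the other hand, heterogeneous weights alone can achieve this.

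**Proposition 4.** *Use the weights in (3), but give every player precision $\beta_t$ in phase $t$. In every generic perfect-information game and from every $Q_0$, the players almost surely learn the backward induction outcome.*

*Proof.* See Appendix B. □

## 5 Non-convergence under iterated admissibility

In the game of Figure 2, iterated admissibility removes $B$ and $c$ in the first round and $C$ and $b$ in the second. Only $(A,a)$ survives.

Figure 2: A game solvable by iterated admissibility

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $A$ | $4,1$ | $3,1$ | $3,0$ |
| $B$ | $3,1$ | $2,2$ | $2,0$ |
| $C$ | $1,2$ | $0,1$ | $4,0$ |

**Proposition 5.** *In the game of Figure 2, for every schedule and every $Q_0$, the probability that $x_n$ converges to $(A,a)$ is less than one.*

*Proof.* See Appendix E. □

Iterated admissibility asks player 2 to treat $C$ as more likely than $B$. However, $B$ is the cheaper mistake, so a logit player makes it more often.

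## 6 Brief literature review

The model extends the stochastic fictitious play of Fudenberg and Kreps (1993). Leslie and Collins (2003) use player-specific learning rates to obtain convergence. Their rates have a fixed ranking, which Proposition 2 excludes for our purpose. Updating in turn goes back to Brown's original fictitious play (see Berger, 2007).

Two positive results are closest to ours. Laraki and Mertikopoulos (2013) obtain the Dekel–Fudenberg procedure from deterministic higher-order dynamics started at rest. Clark et al. (2022) study steady states of long-lived Bayesian learners who observe their opponents' normal-form strategies. They obtain the Dekel–Fudenberg procedure, and also backward induction when nobody moves twice along a path. Proposition 1 gives proper rationalisability along almost every sample path, from arbitrary initial assessments, and it allows repeated moves. We know of no earlier result of this kind for stochastic fictitious play.

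Hart (2002) and Jehiel and Samet (2005) obtain backward induction from processes that adapt node by node. Our players make no use of the game tree.

Gale et al. (1995) and Cressman and Schlag (1998) show that particular evolutionary dynamics need not select backward induction. Clark et al. (2022) show that their model does not imply iterated weak dominance. The difference between properness and iterated admissibility, which Figure 2 exploits, is also known (see Asheim and Perea, 2019). What Propositions 2, 3 and 5 add is that they cover all deterministic weights and precision parameters in the stated classes, including those for which mistakes are too rare for a mean-dynamics approximation.

## 7 Conclusion and discussion

Under strict dominance, the relative speeds and precision of the learners in our model do not affect the limit. Beyond strict dominance, they do. A single schedule delivers proper rationalisability, any schedule that delivers the backward induction strategies must satisfy (4), and no schedule delivers iterated admissibility in all games.

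Rotating schedules are extremely slow. They mark what the model can achieve and are not meant to describe behaviour. Our lower bounds concern deterministic schedules and do not cover parameters chosen in response to play. We also leave open whether common weights and heterogeneous precision parameters can deliver the backward induction outcome in all generic perfect-information games.

## Appendix A Proof of Lemma 1 and a noise bound

*Proof of Lemma 1.* Let $x_i\in R_i^\varepsilon$, with associated belief $\mu$.

(i) A strategy that is not a best response to $\mu$ has probability at most $\varepsilon$. Since $\mu$ has full support, this covers weakly dominated strategies. If the claim holds for earlier rounds, $\mu$ puts probability $1-O(\varepsilon)$ on the remaining profiles. For small $\varepsilon$, a strategy strictly dominated on those profiles is then not a best response.

(ii) Suppose that the claim holds at all nodes after $h$. Let $s$ allow $h$ and deviate from backward induction at $h$. Let $s'$ agree with $s$ outside the subgame at $h$ and follow backward induction inside it.

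Consider a product $y_{-i}$ with each $y_j\in R_j^\varepsilon$. The payoffs of $s$ and $s'$ agree unless the opponents allow $h$, which has positive probability. Conditional on that event, Kuhn's theorem lets us treat the opponents as using behaviour strategies, and these choose the backward induction action at each later node with probability $1-O(\varepsilon)$. Against exact backward induction play in the subgame, $s'$ is strictly better than $s$. Hence, for small $\varepsilon$, it is strictly better against every such $y_{-i}$, and so against $\mu$.

Thus $x_{i,s}\le\varepsilon x_{i,s'}$. Since $s'$ allows $h$, summing over $s$ gives the claim. □

In the remaining proofs, $\mathbb 1_{n,s}$ indicates that $s$ is chosen in period $n$. Put
$$w^i_{m,n}=\prod_{l=m}^{n-1}(1-\lambda_{l,i}),\qquad v^i_{l,n}=\lambda_{l,i}w^i_{l+1,n}.$$
Then $w^i_{m,n}\to0$ as $n\to\infty$, and
$$w^i_{m,n}+\sum_{l=m}^{n-1}v^i_{l,n}=1,\qquad Q_{n,i,s}=w^i_{m,n}Q_{m,i,s}+\sum_{l=m}^{n-1}v^i_{l,n}\pi_{l,i,s}.\tag{5}$$

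**Lemma 2.** *If $(\xi_l)_{l\ge N}$ are bounded martingale differences and $\theta>0$, then*
$$\mathbb P\Big(\sup_{N\le m\le n}\Big|\sum_{l=m}^{n-1}v^i_{l,n}\xi_l\Big|>\theta\Big)\le\frac4{\theta^2}\sum_{l\ge N}\lambda_{l,i}^2\,\mathbb E\xi_l^2 .$$

*Proof.* Let $Z_n=\sum_{l=N}^{n-1}\lambda_{l,i}\xi_l$. The factor $w^i_{l+1,n}$ is non-decreasing in $l$ and equals one at $l=n-1$. Summation by parts therefore expresses the sum as a convex combination of the differences $Z_n-Z_l$. Its absolute value is at most $2\sup_l|Z_l|$, and Kolmogorov's maximal inequality for martingales applies. □

## Appendix B Proofs of Propositions 1 and 4

We treat both schedules together. Let $T_i$ be the set of all periods for Proposition 1, and the set of periods in which $i$ is passive for Proposition 4. Below, $K$ denotes constants that depend only on the game and $Q_0$. By (5), all assessments are bounded by such a constant.

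Fix $i$ and a large $n$. Let $t$ be the latest phase begun by period $n$ in which $i$ is active, and write $\beta=\beta_{t+1}=M_{t-I}$. If $n\in T_i$, then $\sigma_{n,i}\ge\beta$. Let $m$ be the first period of phase $t-I$, and let $\mathcal A$ be the set of periods in $[m,n)$ in which $i$ is active. Define
$$V=\sum_{l\in\mathcal A}v^i_{l,n},\qquad\mu_{n,i}=\frac1V\sum_{l\in\mathcal A}v^i_{l,n}x_{l,-i}.$$
Note that $\mathcal A\subset T_j$ for each $j\ne i$, and that $m\to\infty$ as $n\to\infty$.

**Lemma 3.** *Almost surely, for all large $n$,*
$$\max_s|Q_{n,i,s}-\pi_i(s,\mu_{n,i})|\le K/\beta,\qquad\min_{s_{-i}}\mu_{n,i}(s_{-i})\ge\beta^{-1/4}.$$

*Proof.* The set $\mathcal A$ contains all of phase $t-I$, so $w^i_{m,n}\le e^{-\beta}\le1/\beta$. The passive periods in $[m,n)$ have total weight at most $\sum_{u>t-I}1/M_u\le1/\beta$. Thus $V\ge1-2/\beta$.

Apply Lemma 2 with $\theta=1/\beta$ to $\xi_l=\pi_{l,i,s}-\pi_i(s,x_{l,-i})$ in phases $t-I$ and $t$, with $\xi_l=0$ elsewhere. The exceptional probability is at most $K\beta^2\beta^{-4}$, which is summable over $t$. The Borel–Cantelli lemma and (5) give the first bound.

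In the periods of $\mathcal A$, every opponent has precision at most $\beta_t$. By (1), each coordinate of $\mu_{n,i}$ is at least $e^{-K\beta_t}$. This exceeds $\beta^{-1/4}$ for large $t$, because $(\ln\beta_{t+1})/\beta_t\to\infty$. □

Fix a sample path on which Lemma 3 holds for every player. Logit choice need not be $\varepsilon$-proper when two assessments are nearly tied, so we first remove near ties by adjusting the belief.

For $n\in T_i$, list player $i$'s strategies in order of assessment, and cut the list wherever two neighbours differ by more than $\beta^{-1/2}$. The blocks define a weak order $\succsim_{n,i}$. By (1) and Lemma 3,
$$s\prec_{n,i}s'\ \Longrightarrow\ x_{n,i,s}\le e^{-\sqrt\beta}x_{n,i,s'},\tag{6}$$
$$s\succsim_{n,i}s'\ \Longrightarrow\ \pi_i(s,\mu_{n,i})\ge\pi_i(s',\mu_{n,i})-K\beta^{-1/2}.\tag{7}$$
A *tilt* of a mixed strategy is obtained by doubling one coordinate and renormalising.

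**Lemma 4.** *For all large $n\in T_i$, there is a belief $\nu$ such that $s\succsim_{n,i}s'$ implies $\pi_i(s,\nu)\ge\pi_i(s',\nu)$. Moreover, $\nu$ is a convex combination of products whose $j$-th factor is a tilt of some $x_{l,j}$ with $l\in\mathcal A$.*

*Proof.* We use Hoffman's (1952) bound. For each real matrix $G$, there is a constant $K$ such that every vector $\mu$ lies within sup-norm distance $K\|(G\mu)^-\|_\infty$ of the cone $\{\nu:G\nu\ge0\}$, where the superscript denotes the negative part.

There are finitely many weak orders. Hence (7) gives a vector $\nu$ that satisfies the required inequalities and has $\|\nu-\mu_{n,i}\|_\infty\le K\beta^{-1/2}$. By Lemma 3, $\nu=g\mu_{n,i}$ coordinatewise, where $\|g-1\|_\infty\le K\beta^{-1/4}$.

For $u\in S_j$, let $e_u$ be the function on $S_j$ equal to $2$ at $u$ and $1$ elsewhere. These functions form a basis of $\mathbb R^{S_j}$, and their sum is the constant $|S_j|+1$. The products $\prod_{j\ne i}e_{u_j}(s_j)$ therefore form a basis of $\mathbb R^{S_{-i}}$ in which the constant function $1$ has strictly positive coordinates. For large $n$, so does $g$.

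Multiplying the expansion of $g$ by the definition of $\mu_{n,i}$ expresses $\nu$ as a positive combination of products of tilts. Normalising $\nu$ completes the proof. □

*Proof of Proposition 1.* Fix $\varepsilon>0$. Let $O_i$ be the set of weak orders that equal $\succsim_{n,i}$ for infinitely many $n\in T_i$. Let $X_i$ be the set of completely mixed $y$ for which some order in $O_i$ has $y_s\le\varepsilon y_{s'}$ whenever $s\prec s'$. For all large $l\in T_j$, the order $\succsim_{l,j}$ lies in $O_j$. By (6), $x_{l,j}$ and all its tilts then lie in $X_j$ once $l$ is large enough.

Take $y\in X_i$ with its order $\succsim$. Choose a large $n\in T_i$ at which $\succsim_{n,i}$ equals $\succsim$. The belief $\nu$ of Lemma 4 is a convex combination of products from $\prod_{j\ne i}X_j$. If $\pi_i(s,\nu)<\pi_i(s',\nu)$, then $s\prec s'$, and so $y_s\le\varepsilon y_{s'}$. Thus $(X_i)$ is $\varepsilon$-proper, and
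$$x_{n,i}\in R_i^\varepsilon\quad\text{for all large }n\in T_i.\tag{8}$$
Together with Lemma 1, this proves Proposition 1. □

*Proof of Proposition 4.* The derivation of (8) applies to this schedule too. Let $s^*$ be the backward induction profile. Since $\mathcal A\subset T_j$ for $j\ne i$, (8) and Lemmas 1 and 3 give $Q_{n,i,s}\to\pi_i(s,s^*_{-i})$ along all periods. A strategy that leaves the backward induction path earns strictly less than $s_i^*$ against $s^*_{-i}$. By (1), its probability tends to zero. □

## Appendix C Proof of Proposition 2

Fix $i\ne j$ and $k>0$. Player $i$ stops ($A$) or continues. Player $j$ then stops ($a$) or continues ($b$), after which $i$ chooses $B$ or $C$. Figure 3 gives the payoffs, with $i$'s first. Backward induction selects $B$, $a$ and $A$. Under (a) we use this game. Under (b) we delete row $C$, so that $b$ is weakly dominated. In either case, the hypothesis gives $x_{n,j,a}\to1$ almost surely.

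Figure 3: The game used for the lower bound

| | $a$ | $b$ |
|---|---|---|
| $A$ | $k+2,\ 0$ | $k+2,\ 0$ |
| $B$ | $0,\ 0$ | $0,\ -1$ |
| $C$ | $0,\ 0$ | $-1,\ 1$ |

By (5), after a deterministic time the assessment of $A$ exceeds the others by at least $k+1$. Hence $1-x_{n,i,A}\le q_n:=e^{-k\sigma_{n,i}}$ for all $n$ beyond a deterministic time. The difference $D_n=Q_{n,j,a}-Q_{n,j,b}$ satisfies
$$D_{n+1}=(1-\lambda_{n,j})D_n+\lambda_{n,j}(\mathbb 1_{n,B}-\mathbb 1_{n,C}).$$
Choose $N_0$ from which all weights are at most $1/2$. Put $W_n=w^j_{N_0,n}$ and define the deterministic sequence
$$F_{N_0}=1,\qquad F_{n+1}=(1-\lambda_{n,j})F_n+\lambda_{n,j}q_n .$$
Then $0<F_n\le1$ and $F_n\to0$.

**Lemma 5.** *We have $\sigma_{n,j}F_n\to\infty$, and $q_n>F_n^2$ for infinitely many $n$.*

*Proof.* Comparing the two recursions gives $\mathbb E|D_n|\le KF_n$ for some $K$ and all large $n$. Since $x_{n,j,a}\to1$, we have $\sigma_{n,j}D_n\to\infty$ almost surely. Fatou's lemma gives the first claim.

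Suppose that $q_n\le F_n^2$ for all large $n$. Then eventually $F_{n+1}\le(1-\lambda_{n,j}/2)F_n$, so $\sum_n\lambda_{n,j}F_n<\infty$. Also,
$$\frac{F_{n+1}}{W_{n+1}}\le\frac{F_n}{W_n}(1+2\lambda_{n,j}F_n).$$
Therefore $F_n/W_n=1+\sum_{l=N_0}^{n-1}\lambda_{l,j}q_l/W_{l+1}$ is bounded. Choose $N$ large, with $\sum_{l\ge N}\lambda_{l,j}q_l/W_{l+1}\le1/4$.

We can arrange that $D_N\le-1/2$ on an event $H$ of positive probability determined before period $N$. Under (a), let $H$ be the event that $C$ is played in every period before $N$. Under (b), we have $w^j_{0,N}>0$, so we take $D_0$ sufficiently negative and let $H$ be the whole space. On $H$, for all $n\ge N$,
$$\frac{D_n}{W_n}\le-\frac12+\sum_{l\ge N}\frac{\lambda_{l,j}\mathbb 1_{l,B}}{W_{l+1}}.$$
The sum has conditional expectation at most $1/4$. By Markov's inequality, with positive probability $D_n<0$ for all $n\ge N$. This contradicts $x_{n,j,a}\to1$. □

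By Lemma 5, $e^{-k\sigma_{n,i}}>\sigma_{n,j}^{-2}$ infinitely often. Since $k$ is arbitrary, the second condition in (4) follows.

For the first condition, suppose that $\lambda_{n,j}\le\kappa\lambda_{n,i}$ for all $n$, where $\kappa\ge1$. Take $k=1$, and define $F'_n$ and $q'_n$ by exchanging $i$ and $j$. Lemma 5, applied to both ordered pairs, gives for all large $n$
$$q_n\le e^{-1/F'_n},\qquad q'_n\le e^{-1/F_n}\le F_n/2 .$$
Let $\rho_n=F_n/(F'_n)^{4\kappa}$. There are two cases.

- If $F'_n\ge F_n$, then $F'_{n+1}\le e^{-\lambda_{n,i}/2}F'_n$, while $F_{n+1}\ge e^{-2\lambda_{n,j}}F_n\ge e^{-2\kappa\lambda_{n,i}}F_n$. Hence $\rho_{n+1}\ge\rho_n$.
- If $F'_n<F_n$, then $F'_{n+1}\le F_n$ and $F_{n+1}\ge F_n/2$. Hence $\rho_{n+1}\ge1/2$.

Thus $\rho_n$ is bounded away from zero, so $F'_n\le KF_n^{1/(4\kappa)}$ for some $K$. Since $F_n\to0$, we obtain $q_n\le\exp(-F_n^{-1/(4\kappa)}/K)\le F_n^2$ for all large $n$. This contradicts Lemma 5. □

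## Appendix D Proof of Proposition 3

Write $\sigma_n$ for the common precision, and let $\lambda_{n,2}\le\kappa\lambda_{n,1}$. For integers $k$, let $n_k$ be the first period with $\sigma_n\ge k$. *Level $k$* is the possibly empty interval $[n_k,n_{k+1})$, on which $k\le\sigma_n<k+1$.

Take $k_0$ large and put $N=n_{k_0}$. We condition throughout on the positive-probability event that $(B,a)$ is played in every period before $N$. Since $N\to\infty$ with $k_0$, we may assume that $w^i_{0,N}$ is as small as needed and that all weights from period $N$ on are at most $1/2$.

We first describe the assessments. Let $y_0=0$ and $z_0=2\|Q_0\|_\infty$, and define
$$y_{n+1}=y_n+\lambda_{n,2}(\mathbb 1_{n,B}-y_n),\qquad z_{n+1}=z_n+\lambda_{n,2}(\mathbb 1_{n,C}-z_n),\qquad f_n=y_n+z_n.$$
Induction using (2) gives
$$\max_{s\in\{b,c\}}(Q_{n,2,s}-Q_{n,2,a})\le10z_n-y_n,\qquad\max_{s,s'}|Q_{n,2,s}-Q_{n,2,s'}|\le101f_n.\tag{9}$$
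We have $f_N\ge1/2$, $z_N/f_N\le1/50$, and $f_n\le2$ for $n\ge N$. Also,
$$f_n\ge w^2_{m,n}f_m\qquad(m\le n).\tag{10}$$
Here and below, superscripts on $w$ and $v$ denote players.

For player 1, put $\alpha_n=\sum_{l<n}v^1_{l,n}\mathbb 1_{l,a}$ and $\delta_n=\sum_{l<n}v^1_{l,n}\mathbb 1_{l,b}$. Then $\alpha_N\ge0.9$, and for $n\ge N$,
$$8\le Q_{n,1,A}-Q_{n,1,B}\le10.1,\qquad Q_{n,1,A}-Q_{n,1,C}\ge9\alpha_n+100\delta_n-1.1 .$$
So, if $n$ is at level $k\ge k_0$ and $\alpha_n\ge1/4$, then
$$e^{-11k}\le x_{n,1,B}\le\tfrac12e^{-k},\qquad x_{n,1,C}\le\tfrac12e^{-k}.\tag{11}$$
If in addition $\delta_n\ge1/4$, then $x_{n,1,C}\le e^{-20k}$.

Next, we control the noise. Generate player 1's choices from independent uniform variables $U_l$ on $[0,1]$. She plays $B$ if $U_l\le x_{l,1,B}$, plays $C$ if $U_l>1-x_{l,1,C}$, and plays $A$ otherwise. For $l$ at level $k$, define
$$J_l=\mathbb 1\{U_l\le\tfrac12e^{-k}\text{ or }U_l>1-\tfrac12e^{-k}\},$$
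$$J^B_l=\mathbb 1\{U_l\le e^{-11k}\},\qquad J^C_l=\mathbb 1\{U_l>1-e^{-20k}\}.$$
Call $l$ *early* if $\sum_{m=n_k}^{l-1}\lambda_{m,2}\le k$. With sums over level $k$ and $0/0=0$, put
$$Y_k=2(k+1)^2\sum_{l\text{ early}}\lambda_{l,2}J_l,\qquad Z_k=\frac{\sum_lv^2_{l,n_{k+1}}J^C_l}{\sum_lv^2_{l,n_{k+1}}(J^B_l+J^C_l)}.$$

**Lemma 6.** *With conditional probability tending to one as $k_0\to\infty$, all of the following hold:*

*(E1) $\big|\sum_{l=m}^{n-1}v^1_{l,n}(\mathbb 1_{l,s}-x_{l,2,s})\big|\le0.01$ for $s\in\{a,b\}$ and $N\le m\le n$;*

*(E2) $\sum_{l=n_k}^{n-1}v^2_{l,n}J_l\le k^{-3}$ for $k\ge k_0$ and $n_k\le n\le n_{k+1}$;*

*(E3) $\sum_{k\ge k_0}(Y_k+Z_k)\le1/50$.*

*Proof.* Lemma 2 gives (E1). For (E2), the mean of the sum is at most $e^{-k}\le k^{-3}/2$. Applied to $J_l-e^{-k}$ on level $k$, Lemma 2 bounds the failure probability at that level by $16k^6e^{-k}\sum_l\lambda_{l,2}^2$, which is summable over $k$.

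For (E3), we have $\mathbb EY_k\le2(k+1)^3e^{-k}$. Conditional on all the values $J^B_l+J^C_l$, each period at level $k$ with value one has $J^C_l=1$ with probability at most $e^{-9k}$. Hence $\mathbb EZ_k\le e^{-9k}$, and Markov's inequality applies. □

**Lemma 7.** *If $k_0$ is large and (E1)–(E3) hold, then $x_{n,2,a}\ge0.3$ and $\alpha_n\ge1/4$ for all $n\ge N$.*

*Proof.* Let $n\ge N$, and suppose that $x_{l,2,a}\ge0.3$ for all $l\in[N,n)$. By (E1), $\alpha_l\ge0.29$ for all $l\in[N,n]$. By (11), in these periods
$$\mathbb 1_{l,B}+\mathbb 1_{l,C}\le J_l,\qquad\mathbb 1_{l,B}\ge J^B_l .\tag{12}$$

Call $l\in[N,n)$ *quiet* if $f_l\le\sigma_l^{-2}$. We first show that
$$\mathbb 1_{l,C}\le J^C_l\quad\text{in every quiet period }l.\tag{13}$$
By (10), $w^2_{N,l}\le2\sigma_l^{-2}$. So there is a last $m\in[N,l)$ with $w^2_{m,l}\le\sigma_l^{-1/2}$. For $m'\in[m,l)$ we have $w^2_{m',l}\ge\sigma_l^{-1/2}/2$. By (10) and the monotonicity of the precision, $\sigma_{m'}f_{m'}\le2\sigma_l^{-1/2}$. Then (9) shows that player 2's choice is nearly uniform, so $x_{m',2,b}\ge0.3$. Moreover,
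$$w^1_{m,l}\le\exp\Big(-\frac1\kappa\sum_{m'=m}^{l-1}\lambda_{m',2}\Big)\le(w^2_{m,l})^{1/(2\kappa)}\le0.1 .$$
By (E1), $\delta_l\ge0.3\cdot0.9-0.01>1/4$, which proves (13).

Now let $n$ be at level $k$. We bound the contribution to $z_{n_k}/f_{n_k}$ of each part of
$$z_{n_k}=w^2_{N,n_k}z_N+\sum_{l=N}^{n_k-1}v^2_{l,n_k}\mathbb 1_{l,C}.$$

- By (10), the first term contributes at most $z_N/f_N\le1/50$.
- The quiet periods of a level $r\in[k_0,k)$ contribute at most $Z_r$. To see this, keep in the denominator only that level's choices of $B$ and its quiet choices of $C$. Cancel the common factor $w^2_{n_{r+1},n_k}$, and apply (12) and (13).
- A non-quiet period $l$ of level $r$ satisfies $(r+1)^{-2}<f_l\le2w^2_{n_r,l}+r^{-3}$, by (12) and (E2). This forces $w^2_{n_r,l}>e^{-r}$, so $l$ is early. By (10), $v^2_{l,n_k}/f_{n_k}\le2\lambda_{l,2}/f_l\le2(r+1)^2\lambda_{l,2}$. Together, these periods contribute at most $Y_r$.

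By (E3), $z_{n_k}/f_{n_k}\le2/50<1/11$, so $10z_{n_k}-y_{n_k}\le0$. By (12) and (E2), $10z_n-y_n\le10k^{-3}$. Finally, (9) gives
$$x_{n,2,a}\ge\frac1{1+2\exp(10(k+1)k^{-3})}\ge0.3,$$
which completes the induction. □

By Lemmas 6 and 7, with positive probability (11) holds in every period $n\ge N$. On this event, $x_{n,1,A}\to1$. □

## Appendix E Proof of Proposition 5

Take $N$ large and condition on the positive-probability event that $(B,a)$ is played in every period before $N$. Since $c$ is strictly dominated, (1) and (5) give $x_{n,2,c}\le1/20$ for all $n\ge N$. By Lemma 2, there is an event $E$ of conditional probability at least $0.9$ on which $\sum_{l<n}v^1_{l,n}\mathbb 1_{l,c}\le0.1$ for all $n\ge N$. On $E$, for all $n\ge N$,
$$0.9\le Q_{n,1,A}-Q_{n,1,B}\le1.1,\qquad Q_{n,1,A}-Q_{n,1,C}\ge2 .$$
Hence $x_{n,1,C}\le q_n\le x_{n,1,B}$, where $q_n=e^{-2\sigma_{n,1}}$.

Generate player 1's choices from uniform variables as in Appendix D, and put $D_n=Q_{n,2,a}-Q_{n,2,b}$. Since $D_N\le0$, on $E$ we have
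$$D_n\le\sum_{l=N}^{n-1}v^2_{l,n}\big(\mathbb 1\{U_l>1-q_l\}-\mathbb 1\{U_l\le q_l\}\big).$$
The right-hand side is a sum of independent symmetric variables, so it is non-positive with probability at least $1/2$. Thus, for every $n\ge N$, we have $D_n\le0$ with conditional probability at least $0.4$. By the reverse Fatou lemma, with conditional probability at least $0.4$ this occurs infinitely often. In each such period, $x_{n,2,a}\le1/2$. □
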